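\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}

\title{Every Low-Rank Linear Secret Sharing Scheme Has\\ Linear-Size Unrestricted Circuits for Long Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of wires needed to compute the shares of a secret sharing scheme, in circuits whose gates are arbitrary and whose wires carry values as long as the secret. Li showed that $O(n)$ wires suffice for threshold access structures, by drawing the scheme at random from a superconcentrator. We prove a linear bound when the scheme is given in advance, whatever its access structure. For every fixed $\epsilon>0$, every linear scheme that produces $n$ share symbols from $t\le n^{1-\epsilon}$ input symbols has a circuit with $O(n)$ wires and depth $O(\log\log n)$, provided that it is applied to a secret of at least $C_\epsilon n^2$ symbols. The size is optimal up to a constant factor. The best earlier bound we know in this generality is $n(\log n)^{1/2+o(1)}$.

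We also show that weighted addition gates cannot achieve this: for some binary schemes they need $\Omega(t(n-t)/\log n)$ wires over every finite field of characteristic two. For $t$ near $n/2$ we do not obtain linear size. We prove, however, that information inequalities in a bounded number of variables, applied to the gate values, cannot exclude linear size for any scalar linear scheme.
\end{abstract}

\section{Introduction}

The cost of computing the shares is one of the basic complexity measures of a \emph{secret sharing} (SS) scheme.

Shamir \cite{Sha79} realized threshold access structures by polynomial evaluation. Building on the linear-time codes of Spielman \cite{Spi96}, Druk and Ishai \cite{DI14} and Cramer et al.~\cite{CDD15} obtained near-threshold schemes with linear-size circuits. Brehm, Ishai and Resch \cite{BIR26} recently constructed codes that have linear-size encoders together with their duals, and applied them to secure computation.

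Li \cite{Li23} studied the problem for \emph{unrestricted} circuits, in which a gate may compute any function and only wires are counted. He used Shannon-type inequalities to show that a circuit for a threshold scheme must be a concentrator. In the other direction, he showed that random weights on a superconcentrator give a threshold scheme when the field is exponentially large. Thus $O(n)$ wires suffice for $n$ shares.

These linear-size constructions choose the scheme to fit the circuit. A general access structure leaves little room for such a choice. It may prescribe many linear dependencies among the shares, and a circuit with $O(n)$ weights has too few parameters to produce them.

For a prescribed scheme and a long secret, a folklore argument gives $O(n\log n)$ wires. One runs $n$ instances in parallel, transposes the data so that each gate holds a whole instance, evaluates, and transposes back. The transposition can also be done with Fourier circuits, because they compute all shifts on a single graph (compare \cite{AFKL19}). OpenAI \cite{Ope26} found Fourier circuits of size $o(n\log n)$ and later reduced the size to $n(\log n)^{1/2+o(1)}$; see \cite[Section 14.3]{WH26} and \cite[Section 5.4]{Tom26}. The same bound follows for sharing. This route stops short of linear size, since the same sources report a lower bound of $\Omega(n\sqrt{\log n})$ for scalar linear circuits computing the Walsh--Hadamard transform.

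Coppersmith \cite{Cop82} showed that a prescribed linear map with few inputs is cheap to apply in bulk. His algorithm multiplies an $n\times n^{0.17}$ matrix by $n$ vectors with $O(n\log^2 n)$ operations per vector. We also exploit an imbalance between inputs and outputs, in the wire model and by a different method.

\subsection{Our results}

\textbf{Circuit model.} We use the unrestricted circuits of \cite{Li23}. A \emph{linear scheme} is an $\F$-linear map $A:V^t\to V^n$, where $V$ is a finite vector space over a finite field $\F$. Its inputs are the secret and $t-1$ random symbols, and its outputs are the $n$ share symbols. The scheme is \emph{scalar} if $V=\F$. A secret in $V^\ell$ is shared by $\ell$ independent instances of $A$, and every wire then carries one element of $V^\ell$. For a scalar scheme over $\F_q$, this amounts to using the same matrix over $\F_{q^\ell}$. We count wires only, and make no claim about the cost of evaluating a gate.

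Our main result is that linear size is possible for every linear scheme of low rank.

\begin{theorem}\label{thm:ss}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $A:V^t\to V^n$ be a linear scheme, where $n\ge4$. Assume that either
\begin{itemize}
\item $t\le n^{1-\epsilon}$, or
\item $A$ is scalar and injective, and $t\ge n-n^{1-\epsilon}$.
\end{itemize}
Then for every $\ell\ge Cn^2$, the shares of a secret in $V^\ell$ can be generated, with exactly their distribution under $\ell$ independent instances of $A$, by an unrestricted circuit over $V^\ell$ with $t$ inputs, at most $Cn$ wires and depth at most $C\log\log n$.
\end{theorem}

Every nonconstant share needs an incoming wire, so the size is optimal up to the constant. The constant is very large, but it does not depend on the field, the scheme or the access structure. For example, the theorem applies to every monotone span program \cite{KW93} with $n$ rows and at most $n^{0.99}$ columns.

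Theorem~\ref{thm:ss} follows from a size--depth tradeoff for arbitrary unbalanced linear maps. We write $A^{(\ell)}$ for $\ell$ parallel instances of a map $A$.

\begin{theorem}\label{thm:maps}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $V$ be a finite-dimensional space over any field $\F$, let $t\le n^{1-\epsilon}$, and let $A$ be a linear map $V^t\to V^n$ or $V^n\to V^t$. For all integers $d\ge1$ and $\ell\ge Cn^2$, the map $A^{(\ell)}$ is computed by a circuit over $V^\ell$, with $\F$-linear gates, that has depth at most $Cd$ and at most $Cn^{1+2^{-d}}$ wires.
\end{theorem}

The proof has two steps. First, we read the parallel instances as the coefficients of a polynomial, and multiply it by a polynomial that interpolates the rows of $A$ to high order on a grid. Up to a small correction at each output, this embeds every $A$ in one fixed code. The code is a variant of the multiplicity codes of Kopparty, Saraf and Yekhanin \cite{KSY14}. The correction is bounded by splitting according to degree, an idea familiar from Croot, Lev and Pach \cite{CLP17}.

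Second, we generate the fixed code with few wires. A monomial of low total degree has low degree on most small sets of variables. We let different parts of the grid use different sets, and repair the exceptions through a concentrator. The resulting recursion on shrinking instances resembles those of Valiant \cite{Val77} and Spielman \cite{Spi96}.

The upper bounds of \cite{Li23} use only \emph{weighted addition gates}, which form linear combinations over the large field. Our gates are linear over the base field only. A counting argument shows that this difference is essential.

\begin{theorem}\label{thm:weighted}
For all $2\le t<n$ there is a scalar linear scheme over $\F_2$, with $t$ inputs and $n$ participants holding one share each, that has the following property. Over any finite field of characteristic two, every circuit of weighted addition gates with $t$ inputs and $n$ outputs that realizes the same access structure has $\Omega(t(n-t)/\log n)$ wires.
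\end{theorem}

Theorem~\ref{thm:ss} leaves out the middle range, such as $t=n/2$. It is natural to try the entropy method of \cite{Li23} there, perhaps with non-Shannon inequalities. Our last result shows that inequalities in a bounded number of variables cannot give a superlinear bound. Informally, an \emph{$m$-consistent profile} assigns entropies to sets of gates in agreement with the scheme, with the wiring, and with all information inequalities in $m$ variables (Definition~\ref{def:profile}). The basic Shannon inequalities have $m=3$.

\begin{theorem}\label{thm:barrier}
For all $m\ge1$ and $1\le t\le n$, there is a directed acyclic graph with $t$ inputs, $n$ outputs and $O(2^m n)$ edges that admits an $m$-consistent profile for every injective scalar linear scheme $A:\F^t\to\F^n$.
\end{theorem}

For share size, limits of the entropy method were proved by Csirmaz \cite{Csi97}, by Beimel and Orlov \cite{BO11}, and by Mart\'in, Padr\'o and Yang \cite{MPY16}. Theorem~\ref{thm:barrier} concerns wires. Its profile comes from minimizing a count of dimensions minus relations, as in Hrushovski's construction \cite{Hru93}.

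\section{Preliminaries}

Logarithms are to base two, except for $\ln$. For a vector $a$ of nonnegative integers, $|a|$ is the sum of its entries.

\subsection{Linear schemes}

The $n$ outputs of a scheme may be divided among the participants in any way. In a scalar scheme, the secret and the shares are linear forms in the $t$ inputs. A set of participants is authorized if the secret lies in the span of its shares, and otherwise it learns nothing. If some set is authorized, we can make a scalar scheme injective by removing the randomness that does not affect the shares. Then $t$ is the rank of the scheme.

\subsection{Circuits}

A circuit over an alphabet $\Sigma$ is a directed acyclic graph. Its inputs are sources, and every other vertex is a gate that applies a function $\Sigma^r\to\Sigma$ to the values on its $r$ incoming wires. The outputs are distinct gates without outgoing wires. If $\Sigma$ is a vector space over $\F$ and all gates are $\F$-linear, we call the circuit \emph{linear}. We use two standard operations.
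\begin{itemize}
\item \emph{Splitting.} If the internal gates take values in $\Sigma^c$, we replace each by $c$ gates over $\Sigma$. The depth is unchanged, and the number of wires grows by a factor of at most $c^2$.
\item \emph{Reversal.} A linear circuit applies a linear map on each wire and adds at each gate. Reversing the wires and dualizing these maps gives a circuit of the same size and depth for the dual map.
\end{itemize}

The next lemma is the folklore construction mentioned in the introduction.

\begin{lemma}\label{lem:butterfly}
Let $U$ be a vector space, let $R,h\ge1$ be integers, and put $N'=R^h$. For every linear map $B:U^{N'}\to U^{N'}$, the map $B^{(N')}$ has a linear circuit over $U^{N'}$ with depth $2h+1$ and $(2hR+1)N'$ wires.
\end{lemma}
\begin{proof}
Index the inputs $i$ and the instances $c$ by strings in $[R]^h$. In layer $g\in\{0,\ldots,h\}$, store input $i$ of instance $c$ at the vertex $(c_1,\ldots,c_g,i_{g+1},\ldots,i_h)$. Every vertex stores $N'$ elements of $U$, and for $g\ge1$ it receives them from $R$ vertices of the previous layer. In layer $h$, vertex $c$ holds the whole input of instance $c$. One further layer applies $B$, and $h$ more undo the rearrangement.
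\end{proof}

\subsection{Concentrators and superconcentrators}

An \emph{$n$-superconcentrator} is a directed acyclic graph with $n$ inputs and $n$ outputs in which any $r$ inputs can be joined to any $r$ outputs by $r$ vertex-disjoint paths. There are such graphs with $O(n)$ edges \cite{Val77,DDPW83}. Over a large enough field, the edges can be weighted so that every square submatrix of the computed matrix is invertible \cite{DL23,Li23}. Indeed, the disjoint paths show that each minor is a nonzero polynomial in the weights.

We also need the following standard algebraic form of a depth-one concentrator.

\begin{lemma}\label{lem:sparse}
For every integer $J\ge1$ and real $K\ge2^{12}$, there is a $J\times\lceil J/K\rceil$ zero-one matrix with at most $8$ ones per row, in which every set of at most $J/K^2$ rows is linearly independent over every field.
\end{lemma}
\begin{proof}
Each row picks $8$ columns uniformly and independently, and has ones in those columns. Fix $u\le J/K^2$ rows. If some column is picked exactly once by them, they are not the support of a linear dependency. Otherwise at least $4u$ of their $8u$ picks repeat an earlier one, which has probability at most $2^{8u}(8uK/J)^{4u}$. The total probability of failure is at most
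\[
\sum_{1\le u\le J/K^2}\Bigl(\frac{eJ}{u}\Bigr)^u2^{8u}\Bigl(\frac{8uK}{J}\Bigr)^{4u}
\le\sum_{u\ge1}\Bigl(\frac{2^{20}e}{K^2}\Bigr)^u<1. \qedhere
\]
\end{proof}

\subsection{Sampling}

Let $X$ be the sum of $j$ samples, drawn with or without replacement from a finite list of numbers in $[0,\sigma]$, and let $\bar X$ be its expectation. Hoeffding's inequality \cite{Hoe63} gives
\begin{equation}\label{eq:hoeffding}
\Pr[X\ge\bar X+j/4]\le e^{-j/(8\sigma^2)},
\qquad
\Pr[X\le\bar X-j/4]\le e^{-j/(8\sigma^2)}.
\end{equation}

\section{Circuits for unbalanced linear maps}

Throughout this section, $\sigma\ge9$ is an odd constant, and the constants in $O(\cdot)$ depend only on $\sigma$. Assume for now that $\F$ contains distinct elements $\alpha_0,\ldots,\alpha_{\sigma-1}$. For an integer $k\ge1$, put
\[
Z=\{0,\ldots,\sigma-1\},\qquad \mu=\frac{\sigma-1}{2},\qquad N=\sigma^k,\qquad D=(\mu-1)k.
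\]
The outputs will be indexed by $Z^k$. Note that the average of $|a|$ over $a\in Z^k$ is $\mu k$, so that $D$ lies below the average by one unit per coordinate.

We first define the fixed code. Identify $\F^Z\otimes\F^\sigma$ with the univariate polynomials of degree less than $\sigma^2$, by letting the basis vector $(a,r)$ stand for $Y^{\sigma a+r}$, where $0\le r<\sigma$. Let $M$ be the linear operator on $\F^Z\otimes\F^\sigma$ that sends a polynomial to the vector whose $(z,r)$ entry is the coefficient of $(Y-\alpha_z)^r$ in its Taylor expansion at $\alpha_z$.

Let $U=V\otimes(\F^\sigma)^{\otimes k}\cong V^N$. For $I\subseteq[k]$, an \emph{$I$-array} is a function $Z^I\to U$. For $i\in I$, let $M_i$ be the operator on $I$-arrays that applies $M$ jointly to the $i$th coordinate of the position and the $i$th factor $\F^\sigma$ of $U$. These operators commute. For $B\subseteq I$, write $M_B=\prod_{i\in B}M_i$. An entry of $M_Bf$ is a linear function of the $\sigma^{|B|}$ entries of $f$ whose positions agree with it outside $B$.

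\begin{definition}
An $I$-array $f$ is \emph{low} if $f(a)=0$ whenever $|a|>D$. Let
\[
\cP(I)=\{M_If : f\text{ is a low $I$-array}\}.
\]
\end{definition}

\subsection{Reduction to a fixed code}

Let $Y=(Y_1,\ldots,Y_k)$. For $z\in Z^k$, put $\alpha_z=(\alpha_{z_1},\ldots,\alpha_{z_k})$, and let $\fm_z$ be the ideal of polynomials in $\F[Y]$ that vanish at $\alpha_z$. Thus $\fm_z^s$ is spanned by the products $(Y-\alpha_z)^r=\prod_i(Y_i-\alpha_{z_i})^{r_i}$ with $|r|\ge s$. Put $\pi_i=\prod_{c\in Z}(Y_i-\alpha_c)$, which lies in every $\fm_z$.

The following interpolation bound is standard; compare \cite{BS09}.

\begin{lemma}\label{lem:hermite}
For every function $\varphi:Z^k\to\F$ and every integer $s\ge1$, there is a polynomial $g$ of total degree at most $\sigma(s+k)$ such that $g-\varphi(z)\in\fm_z^s$ for all $z\in Z^k$.
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, some polynomial satisfies all the congruences. By repeated division, write it as $\sum_r\pi_1^{r_1}\cdots\pi_k^{r_k}g_r$, where each $g_r$ has degree less than $\sigma$ in every variable. The terms with $|r|\ge s$ lie in every $\fm_z^s$ and may be dropped. The remaining terms have degree at most $\sigma(s-1)+(\sigma-1)k$.
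\end{proof}

\begin{lemma}\label{lem:taylor}
Let $p\in V\otimes\F[Y]$ have total degree at most $\sigma D$. For $z\in Z^k$, let $\hat p(z)\in U$ list the coefficients of $(Y-\alpha_z)^r$ in $p$, for $r\in Z^k$. Then $\hat p\in\cP([k])$.
\end{lemma}
\begin{proof}
Reduce $p$ modulo $\pi_1^\sigma,\ldots,\pi_k^\sigma$. This does not increase the total degree. It does not change $\hat p$ either, because $(Y_i-\alpha_{z_i})^\sigma$ divides $\pi_i^\sigma$. Now $p$ has degree less than $\sigma^2$ in each variable. For $a\in Z^k$, let $f(a)\in U$ list the coefficients of $Y^{\sigma a+r}$ for $r\in Z^k$. Then $\hat p=M_{[k]}f$. If $f(a)\ne0$, then $\sigma|a|\le\deg p\le\sigma D$, so $f$ is low.
\end{proof}

We index the parallel instances by the set
\[
\Gamma=\{r\in Z^k:|r|\le\mu k\},
\]
and let $W$ be the span of the monomials $Y^r$ with $r\in\Gamma$. The symmetry $r_i\mapsto\sigma-1-r_i$ shows that $|\Gamma|\ge N/2$. An input to $|\Gamma|$ instances of a map on $V^t$ is then a polynomial $x\in V^t\otimes W$, and the map acts on it coefficient by coefficient.

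The next lemma says that each output of an arbitrary linear map can be recovered from one symbol of a codeword of $\cP([k])$ and a correction. The correction is much shorter than a symbol when $16^kt\ll N$.

\begin{lemma}\label{lem:reduction}
Let $A_z:V^t\to V$, for $z\in Z^k$, be any linear maps. There are linear maps
\[
\Phi:V^t\otimes W\to\cP([k]),\qquad \Psi_z:V^t\otimes W\to V^{16^kt}\quad(z\in Z^k)
\]
such that, for each $z$, the value $A_zx\in V\otimes W$ is a linear function of $\Phi(x)(z)$ and $\Psi_z(x)$.
\end{lemma}
\begin{proof}
Put $s=(\mu-3)k\ge1$. Applying Lemma~\ref{lem:hermite} to each matrix entry gives a matrix of polynomials $G$, of degree at most $\sigma(\mu-2)k$, such that all entries of $G-A_z$ lie in $\fm_z^s$. For $x\in V^t\otimes W$, let $p=Gx$. Then
\[
\deg p\le\sigma(\mu-2)k+\mu k\le\sigma D.
\]
Define $\Phi(x)=\hat p$, which lies in $\cP([k])$ by Lemma~\ref{lem:taylor}. Let $\Psi_z(x)$ list the coefficients of $(Y-\alpha_z)^r$ in $x$ for $|r|\le3k$, padded with zeros. There are $\binom{4k}{k}\le16^k$ such coefficients, each in $V^t$.

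Let $\tau_z$ be the operator that expands a polynomial at $\alpha_z$ and keeps only the terms $(Y-\alpha_z)^r$ with $r\in\Gamma$. The set $\Gamma$ is closed under decreasing a coordinate, so $\tau_z$ fixes every element of $V\otimes W$. Hence
\begin{equation}\label{eq:decode}
A_zx=\tau_z(A_zx)=\tau_z(p)-\tau_z\bigl((G-A_z)x\bigr).
\end{equation}
The first term is a linear function of $\hat p(z)$, since $\Gamma\subseteq Z^k$.

For the second term, write $x=x'+x''$, where $x'$ consists of the terms of order at most $3k$ at $\alpha_z$. The entries of $(G-A_z)x''$ lie in $\fm_z^{s+3k+1}=\fm_z^{\mu k+1}$, and $\tau_z$ vanishes on this ideal. So the second term in \eqref{eq:decode} equals $\tau_z((G-A_z)x')$, which is a linear function of $\Psi_z(x)$.
\end{proof}

\subsection{Generating the fixed code}

It suffices to find a small circuit with few inputs whose image \emph{contains} $\cP([k])$. The right values for those inputs can afterwards be computed by Lemma~\ref{lem:butterfly}. We build the circuit one layer at a time, starting from the outputs.

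Put $j_0=300\sigma^2$ and $c=1/(64\sigma^2)$. For an integer $j$, put $\Delta(j)=2j+\lceil\log k\rceil+1$.

\begin{lemma}\label{lem:layer}
Let $j\ge j_0$, and let $I\subseteq[k]$ satisfy $|I|-\Delta(j)\ge(1-\frac1{2\sigma})k$. There is a depth-one linear circuit over $U$, with outputs indexed by $Z^I$ and fan-in at most $\sigma^j+8$, that has the following properties.
\begin{enumerate}
\item Its inputs are grouped into arrays, where the $\nu$th is an $I_\nu$-array for some $I_\nu\subseteq I$ with $|I_\nu|\ge|I|-\Delta(j)$.
\item It has at most $e^{-cj}\sigma^{|I|}$ inputs in total.
\item Every element of $\cP(I)$ is its output on some input whose $\nu$th array lies in $\cP(I_\nu)$ for all $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=e^{2cj}$. Then $K\ge2^{12}$, and the bound in \eqref{eq:hoeffding} equals $K^{-4}$. Split $I$ into a set $I_0$ of $j+\lceil\log k\rceil+1$ coordinates and its complement $I'$. We call the elements of $Z^{I_0}$ \emph{addresses}. Their number $J$ satisfies $J\ge K^2k\log\sigma$. By assumption $|I'|\ge(1-\frac1{2\sigma})k+j$, and therefore
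\begin{equation}\label{eq:gap}
D\le(\mu-\tfrac12)|I'|.
\end{equation}

\medskip\noindent\textbf{Construction:}
Call a vector $b$ with $j$ entries in $Z$ \emph{light} if $|b|\le(\mu-\frac14)j$. By \eqref{eq:hoeffding}, at most a fraction $K^{-4}$ of all such vectors are light.

For each address $w$, independently choose a uniformly random set $B_w\subseteq I'$ of size $j$. For $a\in Z^{I'}$ with $|a|\le D$, say that $w$ \emph{misses} $a$ if the restriction of $a$ to $B_w$ is not light. By \eqref{eq:gap} and \eqref{eq:hoeffding}, this has probability at most $K^{-4}$. Put $u=\lfloor J/K^2\rfloor+1$. The probability that at least $u$ addresses miss $a$ is at most
\[
(eJ/u)^uK^{-4u}\le(e/K^2)^u<2^{-u}\le\sigma^{-k}.
\]
We may therefore fix the sets $B_w$ so that every such $a$ is missed by at most $J/K^2$ addresses.

Let $H$ be the matrix of Lemma~\ref{lem:sparse}, with rows indexed by the addresses. The circuit has two kinds of input arrays:
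\begin{itemize}
\item an $I'$-array $X_i$ for each column $i$ of $H$;
\item an $(I'\setminus B_w)$-array $X_{w,b}$ for each address $w$ and each light $b\in Z^{B_w}$.
\end{itemize}
Let $\tilde X_w$ be the $I'$-array whose slice at $b\in Z^{B_w}$ is $X_{w,b}$ if $b$ is light, and zero otherwise. The slice of the output at address $w$ is defined to be
\begin{equation}\label{eq:layer}
\sum_iH_{wi}X_i+M_{B_w}\tilde X_w .
\end{equation}

\medskip\noindent\textbf{Size estimate:}
Each entry of \eqref{eq:layer} is a linear function of at most $8+\sigma^j$ inputs. Property 1 is immediate. The number of inputs is at most
\[
\bigl(\lceil J/K\rceil+JK^{-4}\bigr)\sigma^{|I'|}\le\frac3K\,\sigma^{|I|}\le K^{-1/2}\sigma^{|I|}=e^{-cj}\sigma^{|I|}.
\]

\medskip\noindent\textbf{Correctness:}
Let $f$ be a low $I$-array, and let $f_w$ be the slice of $M_{I_0}f$ at address $w$. The operator $M_{I_0}$ does not change the coordinates in $I'$, so each $f_w$ is a low $I'$-array. The slice of $M_If$ at $w$ is $M_{I'}f_w$.

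Fix $a\in Z^{I'}$ with $|a|\le D$. The rows of $H$ indexed by the addresses that miss $a$ are linearly independent. Hence there are values $g_i(a)\in U$ such that
\[
f_w(a)=\sum_iH_{wi}\,g_i(a)\qquad\text{for every $w$ that misses $a$}.
\]
Set $g_i(a)=0$ when $|a|>D$, so that each $g_i$ is low. The difference $f'_w=f_w-\sum_iH_{wi}g_i$ is low, and it vanishes at every $a$ whose restriction to $B_w$ is not light. For light $b$, its slice $f'_{w,b}$ at $b$ is a low $(I'\setminus B_w)$-array. Choose the inputs
\[
X_i=M_{I'}g_i\in\cP(I'),\qquad X_{w,b}=M_{I'\setminus B_w}f'_{w,b}\in\cP(I'\setminus B_w).
\]
Then $\tilde X_w=M_{I'\setminus B_w}f'_w$, and \eqref{eq:layer} equals $M_{I'}\bigl(\sum_iH_{wi}g_i+f'_w\bigr)=M_{I'}f_w$. This proves Property 3.
\end{proof}

Property 3 lets us apply the lemma again to each input array. As the layers shrink we can afford a larger $j$, which in turn makes them shrink faster.

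\begin{lemma}\label{lem:generator}
There are $\gamma>0$ and $k_0$, depending only on $\sigma$, such that for all $k\ge k_0$ and $d\ge1$ there is a linear circuit over $U$ whose image contains $\cP([k])$, with at most $N^{1-\gamma}$ inputs, depth $O(d)$ and $O(N^{1+2^{-d}})$ wires.
\end{lemma}
\begin{proof}
Put $T=k/(100\sigma)$, which is at least $j_0$ for large $k$. Let $j_*=\max\{j_0,\lfloor2^{-d}T\rfloor\}$ and $\beta=c/(2\ln\sigma)$. Define $T_0=0$ and
\[
j_{i+1}=j_*+\lfloor\beta T_i\rfloor,\qquad T_{i+1}=T_i+j_{i+1}\qquad(i\ge0).
\]
Then $T_1=j_*\ge2^{-d-1}T$ and $(1+\beta)T_i\le T_{i+1}\le2T_i+j_*$. So the first index $r$ with $T_r\ge T$ satisfies $r=O(d)$, $r=O(\log k)$ and $T_r\le3T$.

Start with a single $[k]$-array of outputs. In round $i=1,\ldots,r$, apply Lemma~\ref{lem:layer} with parameter $j_i$ to each current array, and let the new input arrays become current. The total number of coordinates that an array can lose is at most
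\[
\sum_{i=1}^r\Delta(j_i)\le6T+O(\log^2k)\le\frac{k}{2\sigma}
\]
for large $k$. Hence the hypothesis of the lemma holds in every round. By Property 3, the image of the resulting circuit of depth $r$ contains $\cP([k])$.

After $i$ rounds, the current arrays have at most $e^{-cT_i}N$ entries in total. In particular, the circuit has at most $e^{-cT}N=N^{1-\gamma}$ inputs, where $\gamma=c/(100\sigma\ln\sigma)$. Since $\sigma^{\beta T_i}=e^{cT_i/2}$ and $T_i\ge i$, the number of wires is at most
\[
\sum_{i=0}^{r-1}e^{-cT_i}N(\sigma^{j_{i+1}}+8)\le9\sigma^{j_*}N\sum_{i\ge0}e^{-ci/2}=O(\sigma^{j_*}N)=O(N^{1+2^{-d}}).\qedhere
\]
\end{proof}

\subsection{The complete circuit}

\begin{proof}[Proof of Theorem~\ref{thm:maps}]
By reversal, it suffices to treat $A:V^t\to V^n$. Let $\sigma$ be the least odd integer with $\sigma\ge32^{1/\epsilon}$. Assume first that $|\F|\ge\sigma$.

Let $k$ be minimal with $N=\sigma^k\ge n$, so that $N\le\sigma n$. If $k<k_0$, then $n$ is bounded and the depth-one circuit with $tn$ wires suffices. Otherwise, add zero outputs and write $A=(A_z)_{z\in Z^k}$. We have $t\le N^{1-\epsilon}\le N/32^k$, and so
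\[
16^kt\le N/2^k.
\]
Thus one symbol of $U\cong V^N$ can hold $2^k$ of the corrections $\Psi_z(x)$ from Lemma~\ref{lem:reduction}. All of them fit in $\lceil N/2^k\rceil$ symbols. Decreasing $\gamma$ if necessary, we may assume $N/2^k\le N^{1-\gamma}$.

\medskip\noindent\textbf{Construction:}
Let $\mathcal G$ be the circuit of Lemma~\ref{lem:generator}. Since its image contains $\cP([k])$, there is a linear map $\Theta$ with $\mathcal G(\Theta(x))=\Phi(x)$ for all $x\in V^t\otimes W$. We compute $A$ on $x$ in three parts.
\begin{itemize}
\item The top part computes $\Theta(x)$ and the symbols holding the corrections.
\item The middle part applies $\mathcal G$ to $\Theta(x)$.
\item In the bottom part, output $z$ reads $\Phi(x)(z)$ and the symbol holding $\Psi_z(x)$. From these it computes $A_zx$, by Lemma~\ref{lem:reduction}.
\end{itemize}

\medskip\noindent\textbf{Size estimate:}
View $V\otimes W$ as a subspace of $U$. The top part is then the restriction of a linear map with at most $3N^{1-\gamma}$ inputs and at most $3N^{1-\gamma}$ outputs in $U$. Put
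\[
h=\lceil1/\gamma\rceil,\qquad R=\bigl\lceil(3N^{1-\gamma})^{1/h}\bigr\rceil,\qquad N'=R^h.
\]
Since $(1-\gamma)(1+1/h)\le1$, we have $RN'=O(N)$. By Lemma~\ref{lem:butterfly}, $N'$ instances of the top part can be computed over $U^{N'}$ in constant depth with $O(N)$ wires. We run $N'$ instances of the other two parts side by side on their graphs. The result is a circuit over $V^{NN'}$, of depth $O(d)$ and with $O(n^{1+2^{-d}})$ wires, that computes $|\Gamma|N'\ge NN'/2$ instances of $A$.

\medskip\noindent\textbf{Alphabet:}
Let $\ell\ge NN'$, which holds when $\ell\ge Cn^2$. Run $\lceil\ell/(|\Gamma|N')\rceil$ copies of this circuit on the same graph, filling the unused instances with zeros. Each internal gate then holds at most $2\ell+NN'\le3\ell$ elements of $V$. Splitting gives the required circuit over $V^\ell$.

Finally, suppose $|\F|<\sigma$. Let $\E$ be the extension of $\F$ of degree $b=\lceil\log\sigma\rceil$. The $\E$-linear map $A\otimes\E$, viewed over $\F$, is $A^{(b)}$. Apply the result to $\lceil\ell/b\rceil$ instances of it, and split once more. This changes only the constant $C$.
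\end{proof}

\section{Consequences and limits}

\subsection{Size upper bounds for secret sharing}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
Take $d=\lceil\log\log n\rceil$, so that $n^{2^{-d}}\le2$. If $t\le n^{1-\epsilon}$, apply Theorem~\ref{thm:maps} to $A$.

In the second case, the shares span the space of linear forms on $\F^t$. Choose $t-1$ shares that form a basis together with the secret. For every value of the secret, these shares are independent and uniform, so we may use them as the random inputs. The other $n-t+1$ shares are linear functions of the new inputs. One of them is computed by a single gate with $t$ wires. The rest form a linear map with at most $n$ inputs and at most $n^{1-\epsilon}$ outputs, to which Theorem~\ref{thm:maps} applies after padding with zero inputs.
\end{proof}

\subsection{Size lower bounds for weighted addition gates}

We use a theorem of R\'onyai, Babai and Ganapathy \cite{RBG01}. Over any field, a list of $P$ polynomials of degree at most $Q$ in $w$ variables has at most $\binom{PQ+w}{w}$ zero patterns. Here the zero pattern at a point records which of the polynomials vanish there.

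\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
For a binary matrix $(a_{ji})$, with $t<j\le n$ and $1\le i\le t$, consider the following scheme over $\F_2$. The values $x_1,\ldots,x_t$ are uniform subject to their sum being the secret. Participant $i\le t$ receives $x_i$, and participant $j>t$ receives $\sum_ia_{ji}x_i$. The set $[t]$ is a minimal authorized set. The set $T_{ji}=([t]\setminus\{i\})\cup\{j\}$ is authorized exactly when $a_{ji}=1$.

Suppose that a circuit of weighted addition gates realizes this access structure, and consider its $n\times t$ matrix. The first $t$ rows are independent, because $[t]$ is minimal. If the rows in $T_{ji}$ are independent, they span the secret. If they are dependent, they have the same span as the rows in $[t]\setminus\{i\}$, which is unauthorized. So $(a_{ji})$ is determined by the zero pattern of $t(n-t)$ minors.

Suppose that every one of these structures has such a circuit with at most $w$ wires. We may assume $w\le n^2$. There are $n^{O(w)}$ possible graphs. For each graph, the minors are polynomials of degree at most $tw$ in the weights, and so they have $n^{O(w)}$ zero patterns over the algebraic closure of $\F_2$. Therefore $2^{t(n-t)}\le n^{O(w)}$.
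\end{proof}

\subsection{Limits of information inequalities}

For a gate $v$, let $\mathrm{in}(v)$ be the set of its in-neighbors.

\begin{definition}\label{def:profile}
Let $G$ be a directed acyclic graph with $t$ inputs and $n$ outputs, and let $A:\F^t\to\F^n$ be a scalar scheme with uniform inputs. An \emph{$m$-consistent profile} is a real function $h$ on the sets of vertices of $G$ such that:
\begin{enumerate}
\item $h(\{v\})\le1$ for every vertex $v$.
\item $h(\mathrm{in}(v)\cup\{v\})=h(\mathrm{in}(v))$ for every gate $v$.
\item On sets of inputs and outputs, $h$ is their joint entropy in the scheme, in units of $\log|\F|$.
\item For any $m$ sets of vertices $X_1,\ldots,X_m$, there are random variables $\xi_1,\ldots,\xi_m$ and a number $\lambda>0$ such that $H((\xi_i)_{i\in I})=\lambda\,h(\bigcup_{i\in I}X_i)$ for all $I\subseteq[m]$.
\end{enumerate}
\end{definition}

The first three conditions are what the entropy method knows about a circuit. By the fourth, $h$ satisfies every valid homogeneous linear information inequality in $m$ variables, with arbitrary tuples of gates substituted for the variables. If such a profile exists, no combination of these facts can show that $G$ fails to compute $A$.

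\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\textbf{Construction:}
Let $L=2^{m+1}+1$, and connect $L$ copies of a linear-size $n$-superconcentrator in series. Let $S_i$ be the vertex set of copy $i$, with input layer $\partial_{i-1}$ and output layer $\partial_i$. The vertices in $\partial_0\cup\cdots\cup\partial_L$ are the \emph{boundary} vertices. The outputs of $G$ are $\partial_L$. Its inputs are $t$ vertices of $\partial_0$, and the rest of $\partial_0$ are gates without incoming wires. Put $S_0=\partial_0\cup\partial_L$. Every boundary vertex lies in exactly two of the \emph{stages} $S_0,\ldots,S_L$, and every other vertex lies in one.

In each stage we assign a vector to each vertex, over a large finite extension $\E$ of $\F$. For $i\ge1$, weight copy $i$ so that all minors of its matrix are nonzero, and give each vertex the linear form it computes from $\partial_{i-1}$. In stage $0$, give the inputs and outputs their linear forms in the scheme, and give the other vertices the zero form. Let $r_i(B)$ be the rank of the vectors of $B\cap S_i$ in stage $i$. Writing $b_i=|B\cap\partial_i|$, we have
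\begin{equation}\label{eq:ranks}
r_i(B)\ge\min\{n,b_{i-1}+b_i\}\quad(1\le i\le L),\qquad r_0(B)\ge t-(n-\max\{b_0,b_L\}).
\end{equation}
The last bound holds because $\partial_0$ and $\partial_L$ both have rank $t$ in stage $0$.

Call $B$ \emph{open} if $b_{i-1}+b_i\le n$ for some $1\le i\le L$. Subsets of open sets are open. Define
\[
\delta(B)=\sum_{i=0}^Lr_i(B)-\sum_{i=0}^Lb_i,\qquad
h(X)=\min\bigl(\{t\}\cup\{\delta(B):B\supseteq X,\ B\text{ open}\}\bigr).
\]

\begin{claim}\label{claim:open}
If $B$ is open, then $\delta(B)\ge\min\{t,\ r_0(B)+b_1+\cdots+b_{L-1}\}$.
\end{claim}
\begin{proof}[Proof of the Claim]
If $b_{i-1}+b_i\le n$ for all $i$, then \eqref{eq:ranks} gives $\delta(B)\ge r_0(B)+b_1+\cdots+b_{L-1}$. Otherwise there are indices $u$ and $j$ with $b_{u-1}+b_u\le n<b_{j-1}+b_j$. The bounds \eqref{eq:ranks} are symmetric under reversing the layers, so we may assume that $j<u$ and that $j$ is minimal. Bound $r_i(B)$ from below by $b_{i-1}+b_i$ for $1\le i<j$ and for $i=u$, by $n$ for $i=j$, by $b_{i-1}$ for $j<i<u$, and by $b_i$ for $i>u$. Summing gives
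\[
\delta(B)\ge r_0(B)+n-b_{j-1}+\sum_{i=1}^{j-1}b_i .
\]
For $j\ge2$ this is at least $n\ge t$. For $j=1$ it is at least $t$ by \eqref{eq:ranks}.
\end{proof}

Call $B$ \emph{small} if it is open and $\delta(B)<t$. By Claim~\ref{claim:open}, $\delta$ is nonnegative on open sets, and a small set has fewer than $n$ vertices in $\partial_1\cup\cdots\cup\partial_{L-1}$.

\medskip\noindent\textbf{Conditions 1--3:}
A singleton is open and has $\delta\le1$, which gives Condition 1. A set $X\subseteq S_0$ is open and has $\delta(X)=r_0(X)\le t$. Together with Claim~\ref{claim:open}, this gives $h(X)=r_0(X)$, which is Condition 3.

Since $h$ is monotone and at most $t$, Condition 2 is clear when $h(\mathrm{in}(v))=t$. Otherwise, let $B\supseteq\mathrm{in}(v)$ be a small set attaining the minimum. We may assume $v\notin B$. The set $B\cup\{v\}$ has at most $n$ vertices in $\partial_1\cup\partial_2$, so it is open. Adding $v$ does not change the rank in the stage where $v$ is computed, which is stage $0$ if $v\in\partial_0$. If $v$ is a boundary vertex, the rank in its other stage grows by at most one, while $\sum_ib_i$ grows by one. Hence $\delta(B\cup\{v\})\le\delta(B)$, as required.

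\medskip\noindent\textbf{Condition 4:}
Write $X_I=\bigcup_{i\in I}X_i$. For each $I$ with $h(X_I)<t$, choose a small set attaining the minimum, and let $B^*$ be the union of these sets. It has fewer than $2^mn$ vertices in $\partial_1\cup\cdots\cup\partial_{L-1}$. These layers form $2^m$ disjoint adjacent pairs, so $B^*$ is open. For $X\subseteq B^*$, put
\[
\rho(X)=\min\{\delta(B):X\subseteq B\subseteq B^*\}.
\]
If $h(X_i)<t$ for every $i\in I$, then $X_I\subseteq B^*$ and $h(X_I)=\min\{t,\rho(X_I)\}$.

We now represent $\rho$ by subspaces. Let $\Omega$ be the direct sum of the vector spaces of the stages. For a set $X$ of vertices, let $P_X\subseteq\Omega$ be the span of all their vectors, so that $\dim P_X=\sum_ir_i(X)$. Let $J$ be the set of boundary vertices in $B^*$. After enlarging $\E$ if necessary, choose a generic vector in $P_{\{v\}}$ for each $v\in J$, and let $R$ be the span of the chosen vectors. Rado's theorem on independent transversals \cite{Rad42}, in its form for generic vectors in subspaces \cite{Lov77}, states that
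\[
\dim(P_X+R)=\min_{Q\subseteq J}\bigl(\dim P_{X\cup Q}+|J\setminus Q|\bigr).
\]
For $X\subseteq B^*$, the minimum is attained with $Q\supseteq X\cap J$, where the expression equals $|J|+\delta(X\cup Q)$. Removing a vertex that is not a boundary vertex never increases $\delta$. So $\dim(P_X+R)=|J|+\rho(X)$. Since $\rho(\emptyset)=0$, the image of $P_X$ in $\Omega/R$ has dimension $\rho(X)$.

A generic linear map $\Omega/R\to\E^t$ turns these dimensions into $\min\{t,\rho(X)\}$. Let $W_i$ be the image of $P_{X_i}$ if $h(X_i)<t$, and let $W_i=\E^t$ otherwise. Then $\dim\sum_{i\in I}W_i=h(X_I)$ for all $I$. Finally, let $\xi_i$ be the restriction to $W_i$ of one uniformly random linear functional on $\E^t$. These variables satisfy Condition 4 with $\lambda=\log|\E|$.
\end{proof}

\section{Conclusion}

For long secrets, unrestricted circuits compute the shares of every linear scheme of rank at most $n^{1-\epsilon}$ with $O(n)$ wires. The same holds for scalar schemes of rank at least $n-n^{1-\epsilon}$. Up to a constant factor, the dependencies prescribed by the access structure cost no additional wires in these ranges.

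We have not determined whether linear size is possible at rank $n/2$. By Theorem~\ref{thm:barrier}, a negative answer for scalar schemes cannot come from applying inequalities in a bounded number of variables to the gate values. We also do not know whether the secret length $n^2$ can be reduced, or whether linear size is possible in constant depth when $t\le n^{1-\epsilon}$, as it is for the threshold schemes of \cite{Li23}.

\end{document}
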